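# Population Thresholds for Different Degrees of Conflict: The Single-Sort NSGA-II with Fair Selection and One-Bit Mutation

Claude

*Autonomous unpublished manuscript*

## Abstract

The benchmark $\mathrm{OneMaxMin}_k$ has $k$ conflicting bits out of $n$ and $k+1$ Pareto front points. Zheng (2024) proved that the NSGA-II covers this front efficiently with population size $N\ge4(k+1)$. We determine how far this requirement can be lowered for the NSGA-II with fair parent selection, one-bit mutation, and crowding distances computed from a single sorting of each front.

For this algorithm, known arguments settle $N\ge2(k+1)$. For $k+1\le N<2(k+1)$, let $s=N-(k+1)$ and $u=2(k+1)-N$. We prove that the expected runtime is polynomial if and only if
$$k\,u^2=O\big(n\,(s+\ln n)\ln n\big).$$
Thus a population of exactly the front size suffices if and only if $k=O((n\ln^2n)^{1/3})$. A population of size $(1+o(1))(k+1)$ suffices for $k=o(\sqrt{n\ln n})$. For $k=\omega(\sqrt{n\ln n})$, only $O(\sqrt{n\ln n})$ individuals can be saved from $2(k+1)$.

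With standard bit-wise mutation instead, the same algorithm needs $e^{\Omega(k)}$ evaluations whenever $N\le(2-\Omega(1))(k+1)$.

## 1 Introduction

Zheng [Zhe24] compared multiobjective evolutionary algorithms with scalarization and the $\varepsilon$-constraint approach on $\mathrm{OneMaxMin}_k$, where $k$ is the degree of conflict. He obtained the bound $O(\max\{k,1\}\,n\ln n)$ both for the evolutionary algorithms and for a well-tuned $\varepsilon$-constraint approach. The advantage of the former lies in their mild parameter requirements. For the NSGA-II, the requirement is $N\ge4(k+1)$.

It is natural to ask how much of this is needed. Under total conflict, $k=n$, a population of the size of the front takes exponential time [ZD23]. One might therefore expect the necessary population size to be a fixed multiple of the front size. We show that the multiple can depend on the degree of conflict.

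We consider the NSGA-II with fair selection, one-bit mutation, and a single sorting of each front (Section 2.2). Let $1\le k\le n$ and $k+1\le N<2(k+1)$, and put
$$s=N-(k+1),\quad u=2(k+1)-N,\quad \rho=\frac kn,\quad Q=\rho u^2,\quad \Delta=\frac{Q}{s+\sqrt Q}.$$
We prove that the expected runtime is at least $n^{-O(1)}e^{\Omega(\Delta)}$, and that it is at most $n^{O(1)}e^{O(\Delta)}$ when $\Delta\le n^{1/20}$ (Theorem 14). Hence it is polynomial exactly when $\Delta=O(\ln n)$. This gives three regimes (Corollary 15).

| Degree of conflict | Polynomial expected runtime |
|---|---|
| $k=O((n\ln^2n)^{1/3})$ | for all these $N$, including $N=k+1$ |
| $k=\omega((n\ln^2n)^{1/3})$ and $k=o(\sqrt{n\ln n})$ | iff $N=k+1+\Omega(k^3/(n\ln n))$ |
| $k=\omega(\sqrt{n\ln n})$ | iff $N=2(k+1)-O(\sqrt{n\ln n})$ |

Moreover, Zheng's bound $O(kn\ln n)$ remains valid whenever $Q=O(s+1)$ (Theorem 6). This includes $N=k+1$ for $k=O(n^{1/3})$.

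The intuition is as follows. About $u$ front points are held by only one individual, and each generation duplicates about $\rho u$ of them. A front point is lost only if two of its copies are deleted at once. With $h$ points missing, a birthday estimate suggests about $(\rho u)^2/(s+h)$ losses per generation, against about $\rho h$ rediscoveries. These rates balance at $h\approx\Delta$, so full coverage requires a fluctuation of order $\Delta$. The proofs must also handle individuals that are not Pareto optimal, and the possibility that the front is covered before this balance is reached.

Section 2 gives the preliminaries and reviews earlier work. Section 3 analyzes one generation. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses standard bit-wise mutation, and Section 7 concludes.

## 2 Preliminaries

We write $[a..b]$ for $[a,b]\cap\mathbb Z$. The letters $c$ and $C$ denote positive constants that may change between occurrences, and $n$ is sufficiently large. We often use $\Delta\le\sqrt Q\le u\le N\le3k$.

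A sum $X$ of independent indicators with mean $\mu$ satisfies
$$E\binom Xj\le\frac{\mu^j}{j!},\qquad E\,e^{\theta X}\le e^{(e^\theta-1)\mu},\qquad \Pr[X\le\mu/2]\le e^{-\mu/8}.$$
By Harris's inequality [Har60], an increasing and a decreasing bounded function of independent variables are non-positively correlated. By McDiarmid's inequality [McD89], a function of $N$ independent variables, each of which can change it by at most $r$, falls $\lambda$ below its mean with probability at most $e^{-2\lambda^2/(Nr^2)}$.

### 2.1 $\mathrm{OneMaxMin}_k$

For $x\in\{0,1\}^n$, the *defect* $d(x)$ is the number of zeros in the first $n-k$ bits. The *position* $b(x)\in[0..k]$ is the number of ones in the last $k$ bits. We call $(d,b)$ the *type* of $x$. The benchmark [Zhe24], essentially also introduced in [AKR24], is to maximize
$$f(x)=(f_1(x),f_2(x))=(n-k-d+b,\ n-d-b).$$
Hence
$$x\text{ weakly dominates }x'\iff d(x')-d(x)\ge|b(x')-b(x)|.\tag{1}$$
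An individual is Pareto optimal, or *optimal* for short, iff its defect is zero.

For a multiset $S$, let $r_b$ be the number of its optimal individuals at position $b$. We use the following terms.

- Position $b$ is a *hole*, a *single*, or a *double* if $r_b=0$, $r_b=1$, or $r_b\ge2$, respectively. Singles and doubles are *covered*.
- A *gap* is a maximal interval of holes.
- Position $b\in[1..k-1]$ is *inner* if $b-1$, $b$, and $b+1$ are covered.

We write $h(S)$ for the number of holes, $p(S)$ for the number of inner doubles, and $a(S)$ for the number of maximal covered intervals of length at least two. The Pareto front is covered iff $h(S)=0$.

### 2.2 Algorithm Description

The NSGA-II [DPAM02] starts with a population $P_0$ of $N$ independent uniformly random individuals. In each generation, every individual creates one offspring (*fair selection*) by flipping one uniformly random bit (*one-bit mutation*). Of the $2N$ parents and offspring, the best $N$ survive. They are ranked first by non-dominated sorting and then by crowding distance, with remaining ties broken uniformly at random.

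For the crowding distance, a front is sorted once by $f_1$, with equal values in arbitrary order, and the reversed list serves for $f_2$. We call this *single sorting*. The two ends of the list get infinite crowding distance. Any other member gets the sum, over both objectives, of the difference between its two list neighbors divided by the range of that objective in the front, where $0/0=0$. Crowding distances are not updated during the removal.

The *runtime* $T$ is the number of function evaluations until a population covers the front. Sections 3–5 concern this algorithm with $1\le k\le n$ and $k+1\le N<2(k+1)$.

### 2.3 Literature Review on the Population Size of the NSGA-II

Zheng, Liu, and Doerr [ZLD22, ZD23] proved that four times the front size suffices on OneMinMax, which is the case $k=n$. They also proved an exponential lower bound for $N=n+1$ with fair selection and one-bit mutation. Bian and Qian [BQ22] showed that twice the front size suffices if individuals with equal values keep or reverse their order between the sortings. Single sorting is the reversing case, and their argument also applies to $\mathrm{OneMaxMin}_k$. Doerr and Qu [DQ23] proved tight runtime bounds for sufficiently large populations. A population of the front size is known to suffice if the crowding distance is modified [ZGD24].

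Three of our arguments have precedents. Step 2 of Lemma 9 quantifies the observation of [ZD23] that an almost covering population loses front points. Lemma 10 uses family trees in the spirit of [Wit06]. Lemma 12 follows the idea of [DQ23] of bounding the number of individuals next to an extremal solution.

## 3 One Generation of the NSGA-II

Let $P$ be a population, $R$ the combined parent and offspring population, and $P'$ the next population. A position is *lost* if it is covered in $R$ but not in $P'$. Let $L$ be the number of lost positions.

Let $F$ be the first front of $R$. By (1), members of $F$ at equal or adjacent positions have the same defect, and sorting $F$ by $f_1$ sorts it by position. Define
$$W=\sum_{b=0}^k\min\{2,|\{x\in F:b(x)=b\}|\},\qquad D=W-N,\qquad q=\min\Big\{\frac34,\frac u{k+1}\Big\}.$$
The generation is *tight* if $D\ge0$. A position is *endangered* if it holds at least two members of $F$ and both adjacent positions hold members of $F$. The covered endangered positions are exactly the inner doubles of $R$.

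**Lemma 1.**

(a) *We have $D\le u$ and $p(R)\le D+s+h(R)$. If $D\le0$, then $\min\{2,r_b\}$ is the same in $R$ and $P'$ for all $b$. If $D\ge0$, then $P'\subseteq F$, with at most two individuals per position.*

(b) *A position occupied by $F$ keeps a member of $F$ unless it is endangered and $D\ge2$.*

(c) *Let $D\ge1$ and let some position be endangered. Then $P'$ arises from the $W$ members of $F$ with positive crowding distance by deleting a uniformly random $D$-subset of a pool of $B$ of them. The pool has two members at each endangered position and at most one at any other. It meets at least $D+s+\max\{a(R),1\}-1$ positions, and $D/B\le q$.*

*Proof.* Let $w_1,w_2$ be the ranges of the objectives in $F$. Give consecutive list members $x,x'$ the distance $\sum_i|f_i(x)-f_i(x')|/w_i$. A finite crowding distance is the sum of the distances to the two list neighbors.

The distance is $0$ at equal positions and $\lambda=1/w_1+1/w_2$ at adjacent positions. Otherwise it exceeds $\lambda$, because the two objective differences are positive integers that sum to twice the difference of the positions. Hence exactly $W$ members have positive crowding distance, namely the first and the last at each position.

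Suppose that $F$ occupies $V$ positions. The number of positions with at least two members is then
$$W-V=D+s+(k+1-V).\tag{2}$$
Together with $W\le2(k+1)$, these observations prove (a), and they prove (b) for $D\le0$.

Let $D\ge1$. The pool consists of the members with crowding distance $\lambda$, the smallest possible positive value. A position with at least two members contributes one pool member for each adjacent occupied position, and there are no other pool members.

The occupied positions form at most $k+2-V$ maximal intervals. Let $a'\ge a(R)$ of them have length at least two. Subtracting the isolated positions from (2), we see that the pool meets at least $D+s+a'-1$ positions.

If $a'=0$, the pool is empty. Then $D=1$, $s=0$, and $W-V=k+2-V\ge V$. So every occupied position has two members with positive crowding distance, and only one such member is deleted. If $a'\ge1$, then $B\ge D+s$, so the $D$ deleted members form a uniform subset of the pool. This proves (b), and also (c) up to the bound on $D/B$.

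From $B\ge D+s$ and $D\le u$ we get $D/B\le u/(k+1)$. At most $2a'$ positions contribute exactly one pool member, so the pool meets at most $B/2+a'$ positions. Thus $D\le B/2+1$. An endangered position also forces $D\le B-1$. These two inequalities give $D/B\le3/4$. ∎

In particular, only inner doubles of $R$ can be lost. So positions $0$ and $k$ are never lost, and gaps never grow or merge.

Let $g(D)=D(D-1)/(D+s)$ for $D\ge1$ and $g(D)=0$ otherwise. This function is nondecreasing, with increments at most $1$. Let $D^\circ$ be the number of deleted pool members at inner doubles, with $D^\circ=0$ if Lemma 1(c) does not apply.

**Lemma 2.** *Conditional on $R$, the following hold.*

(a) *The expected number of entirely lost intervals of length $\ell$ is at most $\frac12g(D)q^{2\ell-2}$. Also, $\Pr[L\ge1]\le D(D-1)/(a(R)+1)$ for $D\ge0$.*

(b) *$\Pr[L=0]\ge e^{-18g(D)}$.*

(c) *If $D^\circ\ge2$, then $E[e^{-L}\mid D^\circ]\le\exp\big(-(D^\circ)^2/(128\,p(R))\big)$.*

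*Proof.* We may assume $D\ge2$ and $p(R)\ge1$.

(a) There are at most $B/2$ intervals of $\ell$ inner doubles. Each is lost with probability at most $\frac{D(D-1)}{B(B-1)}q^{2\ell-2}$. Both claims follow from $B-1\ge D+s+\max\{a(R),1\}-1$.

(b) Let $D\le B/3$, and delete the members one by one. After $i$ deletions, the next one shares its position with an earlier one with probability at most $3i/(2B)\le1/2$. Hence $\Pr[L=0]\ge e^{-3D(D-1)/(2B)}$.

Let $D>B/3$. The pool meets at least $D$ positions, so some $D$-subset causes no loss. Hence $\Pr[L=0]\ge2^{-B}\ge e^{-18D(D-1)/B}$. In both cases, $B\ge D+s$ gives the claim.

(c) Write $j=D^\circ$. The deleted members form a uniform $j$-subset of $p(R)$ pairs. Expose them one by one and consider the last $\lceil j/8\rceil$. Before each of these, at least $j/2$ members have been deleted. While fewer than $j/8$ pairs are completely deleted, at least $j/4$ pairs are half deleted. So $L$ stochastically dominates $\mathrm{Bin}(\lceil j/8\rceil,\,j/(8p(R)))$, and the claim follows. ∎

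We now turn to mutation. Let $\sigma=\lceil k/2\rceil/n\in[\rho/2,\rho]$.

**Lemma 3.** *Consider disjoint intervals of positions whose two outer neighbors are covered in $P$. They can be assigned distinct designated parents, each with $\lceil k/2\rceil$ marked bits, such that flipping a marked bit creates an optimal offspring at an end of the interval.*

*Proof.* If the left outer neighbor is at most $k/2$, take an optimal individual there and mark $\lceil k/2\rceil$ of its zeros. Otherwise take one at the right outer neighbor and mark $\lceil k/2\rceil$ ones among its last $k$ bits. All chosen positions are different. ∎

A designated parent *succeeds* if it flips a marked bit. Successes are independent and have probability $\sigma$.

Call an offspring *promising* if the flipped bit is among the last $k$, or if it is a zero among the first $n-k$ bits of a parent with defect at most $k$. Offspring are promising independently, each with probability at most $2\rho$. If $P$ contains an optimal individual, all other offspring are dominated by (1). In that case $D$ is at most the number of promising offspring. The next lemma refines this bound.

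**Lemma 4.** *Let $P$ contain an optimal individual. There is an integer-valued increasing function $D^*\ge\max\{D,0\}$ of the indicators of promising offspring such that*
$$E\binom{D^*}j\le\frac{(77\rho u)^j}{j!}\quad\text{for all }j\ge1.$$
*This holds whenever the indicators are independent with means at most $2\rho$. Each indicator changes $D^*$ by at most one.*

*Proof.* At each position, select two individuals of $P$, or all of them if there are fewer. Let $z$ individuals remain unselected. At most $u+z$ positions hold fewer than two individuals.

Let $X$ count the promising offspring of those parents that are unselected or within distance one of such a position. There are at most $7(u+z)$ such parents, so $EX\le14\rho(u+z)$. Since $W\le N-z+X$, we can take $D^*=\min\{u,\max\{X-z,0\}\}$.

If $z\le u$, use $D^*\le X$. If $28e\rho\ge1$, use $D^*\le u$. In the remaining case,
$$\Pr[X\ge z+j]\le\Big(\frac{e\,EX}{z+j}\Big)^{z+j}\le(28e\rho)^j,$$
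and we multiply by $\binom uj$. ∎

With $\Delta^+=Q/(s+1)$, Lemma 4 gives
$$E\,g(D^*)\le C\rho\Delta^+,\qquad E\,e^{\theta D^*}\le\exp\big(77\rho u(e^\theta-1)\big)\quad(\theta\ge0).\tag{3}$$

## 4 Efficiency of Small Populations

As in [Zhe24], the best value $v$ of either objective never decreases and improves with probability at least $(n-v)/n$ per generation. So positions $0$ and $k$ are covered for good after $O(n\ln n)$ expected generations. The proofs in this section start from that point.

### 4.1 A Bound in Terms of $Q/(s+1)$

Let $\gamma=1/q\in[4/3,k+1]$ and $\varphi(\ell)=1+\gamma+\dots+\gamma^{\ell-1}$. Let $\Phi$ be the sum of $\varphi(\ell)$ over the lengths $\ell$ of all gaps. Note that $h\le\Phi$.

**Lemma 5.** *From any population covering $0$ and $k$, we have $E\Phi\le C\Delta^++1$ after $t_1=\lceil16n\ln(n+1)\rceil$ generations.*

*Proof.* The function $\varphi$ is superadditive, and $\varphi(\ell-1)\le\frac34\varphi(\ell)$. So covering any hole of a gap reduces its contribution by at least a quarter. Lemma 3 gives $E\Phi(R)\le(1-\rho/8)\Phi(P)$.

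By Lemma 2(a), the expected contribution of new gaps is at most
$$\sum_{\ell\ge1}\gamma^{\ell-1}\cdot\tfrac12g(D)q^{2\ell-2}\le2g(D).$$
By (3), we obtain $E\Phi(P')\le(1-\rho/8)\Phi(P)+C\rho\Delta^+$. The claim follows since initially $\Phi\le(k+1)^{k+1}$. ∎

**Theorem 6.** *If $\Delta^+=Q/(s+1)\le\sqrt n$, then the NSGA-II of Section 2.2 satisfies $E[T]=O(kn\ln n\cdot e^{C\Delta^+})$.*

*Proof.* By Lemma 5, after $t_1$ generations we have $\Phi\le C(\Delta^++1)$ with probability at least $1/2$. We show that from such a population the front is covered within $O(1/\rho)$ generations with probability $e^{-O(\Delta^++1)}$. Repeating this attempt proves the theorem.

First, all gaps have length $O(\ln n/\ln\gamma)$. This is $O(1/\rho)$ if $\rho\le1/\ln n$. Otherwise $u^2\le\sqrt n\,(k+1)\ln n$, so $\gamma^2\ge\sqrt n/\ln^2n$ and the lengths are $O(1)$. Hence some integer $J=O(1/\rho)$ is at least $1/\sigma$ and at least every gap length.

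Give each gap $J$ independent coins with success probability $\sigma$, and an interval that initially equals the gap. In generation $t$, the $t$-th coin decides whether the designated parent of this interval succeeds. Each success shortens the interval by one, until it is empty. This is well defined as long as no position is lost.

Splitting the coins into $\ell$ groups shows that a gap of length $\ell$ has at least $\ell$ successes with probability at least $(1-e^{-1/(2\ell)})^\ell\ge(4\ell)^{-\ell}$. Since $\ell\ln(4\ell)=O(\varphi(\ell))$, all gaps have enough successes with probability $e^{-O(\Phi)}$.

Condition on such coins. Let $\kappa_t$ be the number of successes used in generation $t$, so that $\sum_t\kappa_t\le\Phi$. Apart from these $\kappa_t$ offspring, all offspring are still promising independently with probability at most $2\rho$, because conditioning on a failure does not increase this probability. Thus $E\,g(D)\le C\rho\Delta^++\kappa_t$.

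By Lemma 2(b) and Jensen's inequality, generation $t$ has no loss with conditional probability at least $e^{-C\rho\Delta^+-18\kappa_t}$. So all $J$ generations have no loss with probability $e^{-O(\Delta^++\Phi)}$, and then the front is covered. ∎

### 4.2 A Bound for Low Degrees of Conflict

Theorem 6 is wasteful for small $s$, because existing gaps enlarge the pool and so make further losses less likely. We now use this effect.

Call a population *clean* if all its individuals are optimal, no position holds more than two, positions $0$ and $k$ are covered, and all gaps have length one. Put $Q'=k^3/n$, and note that $\Delta^+\le4Q'$.

**Lemma 7.** *Let $k\le n^{0.37}$. From any population covering $0$ and $k$, with probability at least $1/2$, within $2t_1$ generations the front is covered or a clean population with $O(Q'+1)$ holes is reached.*

*Proof.* The probability that one of these generations has at least four promising offspring is at most $2t_1(2\rho N)^4=O(k^8\ln n/n^3)=o(1)$. Otherwise $D\le3$ throughout. Each generation then loses at most one position, so all new gaps have length one.

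By Lemma 3, the holes present at any given time have all been covered at least once after at most $k/\sigma\le2n$ expected generations. Together with Lemma 5, this shows that after $t_1$ generations, with probability at least $3/4-o(1)$, there are $O(Q'+1)$ gaps and all have length one.

By the same waiting time bound, with probability $1-o(1)$ the next $t_1$ generations cover the front or include a tight generation. When all gaps have length one, every non-optimal individual is dominated by (1). So the first such tight generation produces a clean population by Lemma 1(a), with at most one additional hole. ∎

**Theorem 8.** *If $k\le n^{0.37}$, then the NSGA-II of Section 2.2 satisfies $E[T]\le n^C\exp\big(C\sqrt{k^3/n}\big)$.*

*Proof.* Consider a clean population $P$ with $1\le h=O(Q'+1)$ holes. A generation is *good* if it covers exactly one hole and has no loss. It is *bad* if it has a loss or covers several holes. Every generation from a clean population is tight, and the population stays clean until a bad generation occurs.

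The number $X$ of optimal offspring is binomial with mean $\rho N=o(1)$. A given hole is covered with probability at most $2(k+2)/n\le6\rho$. It is covered in a good generation with probability at least $\sigma(1-\rho)^N\ge\rho/4$, since $X=1$ excludes a loss.

We have $D\le X$ and $a(R)\ge a(P)-X$. The latter implies $a(R)+1\ge(a(P)+1)/(X+1)$. By Lemma 2(a), a loss has probability at most
$$\frac{E[(X+1)X(X-1)]}{a(P)+1}=O\Big(\frac{\rho Q'}{a(P)+1}\Big).$$
Covering several holes has probability $O(\rho^2h^2)$. This obeys the same bound, because $a(P)\le h+1$ and $h^3=O(k^2)$.

Generations that are neither good nor bad leave the holes unchanged. So the next generation that is good or bad is good with probability at least
$$\Big(1+\frac{CQ'}{h\,(a(P)+1)}\Big)^{-1}.\tag{4}$$
Given that it is good, it covers any particular hole with probability at most $24/h$.

We divide the process into phases. A phase starting with $G$ holes ends after $\lceil G/200\rceil$ good generations. Number these holes from left to right. Each maximal run of consecutive numbers that have been covered lies in its own maximal covered interval of length at least three. Hence $a$ is at least the number of runs.

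Consider the process in which each step is conditioned to be good. After $j<G/200$ steps, the next covered number is adjacent to an earlier one with probability at most $48j/(G-j)<1/4$. In that case the number of runs falls by at most one, and otherwise it grows by one. It therefore dominates a $\pm1$ random walk with upward probability $3/4$. With constant probability, this walk is at least $j/4$ after $j$ steps for all $j$.

By (4), the true process thus completes the phase without a bad generation with probability at least
$$c\,\exp\Big(-\sum_{j=1}^G\ln\Big(1+\frac{CQ'}{Gj}\Big)\Big).$$
For $G\ge\sqrt{Q'}$, the estimate $\ln(1+x)\le\frac32x^{2/3}$ bounds the sum by $O(Q'^{2/3}G^{-1/3})$. For $G<\sqrt{Q'}$, the estimate $\ln(1+x)\le3x^{1/3}$ bounds it by $O(Q'^{1/3}G^{1/3})$. As $G$ decreases geometrically, there are $O(\ln n)$ phases, and these bounds add up to $O(\sqrt{Q'})$.

Together with Lemma 7, we have an attempt of expected length $O(n\ln n)$ generations that covers the front with probability at least $n^{-C}e^{-C\sqrt{Q'}}$. Repeating it proves the theorem. ∎

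## 5 Difficulty of Too Small Populations

Sections 5.1–5.3 assume $\Delta\ge K\ln n$ for a sufficiently large constant $K$, which is chosen after all other constants. In particular, $u$ and $k$ are large. Let
$$J=\lceil24n/u\rceil+\lceil1/\rho\rceil=O(n/u).$$

### 5.1 Populations That Almost Cover the Front

Call a population *dense* if $h\le\varepsilon u$, where $\varepsilon\le1/100$ is a small constant fixed in the next proof.

**Lemma 9.** *For every $P_t$, the probability that $P_t,\dots,P_{t+J}$ are all dense and $P_{t+J}$ covers the front is at most $e^{-c\Delta}$.*

*Proof.* Set aside one optimal individual at each covered position and a second at each inner double. This leaves $y=s+h-p\in[0..N]$ individuals. Let $M$ be the number of inner singles of $P$ that are doubles in $R$. Then $p(R)\ge p+M$. Marking the values for $P'$ by primes, Lemma 1(a) gives
$$y'\le y-M\ \text{ if the generation is not tight},\qquad y'\le4h'+2\ \text{ if it is tight}.\tag{5}$$
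Indeed, a tight generation leaves at most $2h'$ non-optimal individuals and at most $2h'+2$ doubles that are not inner.

Every population has at least $u-2h$ singles. A dense one thus has at least $u-4h-2\ge u/2$ inner singles. By Lemma 3, we have $M\ge M_0$ for some $M_0\sim\mathrm{Bin}(\lceil u/2\rceil,\sigma)$, whose mean $m$ lies in $[\rho u/4,\rho u]$.

**Step 1: A tight generation occurs early.** Suppose that the populations stay dense and none of the first $\lceil24n/u\rceil$ generations is tight. By (5), the values $M_0$ then sum to at most $N$, although their sum has mean at least $2N$. This has probability at most $e^{-N/4}$.

After the first tight generation, (5) keeps $y\le4\varepsilon u+2$ as long as the populations are dense. From now on we consider only dense populations with this property. Let $\rho_0\le1/2$ be a small constant fixed in Step 4, and let $\varepsilon\le\rho_0/100$.

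**Step 2: The case $\rho\ge\rho_0$.** Consider only the last generation. With probability $1-e^{-\Omega(u)}$ we have $M\ge\rho u/8$, and hence $M-y\ge\rho u/16$.

If $P'$ covers the front, then $L=0$ and $p(R)-D^\circ=p'\le s$. This implies $p(R)\le s+D^\circ$ and $D^\circ\ge p+M-s\ge M-y$. For such $R$ and $D^\circ$, Lemma 2(c) bounds the probability of $L=0$ by
$$\exp\Big(-\frac{(D^\circ)^2}{128(s+D^\circ)}\Big)\le\exp\Big(-\frac{c\,u^2}{s+u}\Big)\le e^{-c\Delta}.$$

**Step 3: A potential for the case $\rho<\rho_0$.** Let
$$H=5h-y=4h+p-s.$$
A covering population has $H\le0$, while a tight generation gives $H'\ge h'-2$.

Let $Y$ count the promising offspring of parents that are non-optimal or adjacent to a position that is not inner. There are at most $12h+8+y$ such parents, so
$$E\,e^{6Y}\le e^{C\rho(h+y+1)}.\tag{6}$$
Every offspring in $F$ whose position is not inner in $P$ is counted by $Y$. Hence at most $Y$ holes get covered, and $D\le M+Y$.

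The selection hits $D^\circ-L$ inner doubles, and at most $2L$ others cease to be inner. So $p'\ge p+M-D^\circ-L$ and $h'\ge h-Y+L$. With $D^\circ\le M+Y$, this yields
$$H'-H\ge\Gamma-6Y,\qquad\text{where }\Gamma=L+\max\{M-D^\circ,0\}+Y.\tag{7}$$

We claim that
$$E\,e^{-\Gamma}\le e^{-c\rho\Delta}\quad\text{if }h\le\sqrt Q.\tag{8}$$
Put $A=s+\sqrt Q\ge\max\{m,1\}$, and note that $m^2/A\ge\rho\Delta/16$. Suppose $M\ge2$. If $Y\ge M$ or $D^\circ\le M/2$, then $\Gamma\ge M/2$. Otherwise $D^\circ\ge2$, and $p(R)\le A+2M$ by Lemma 1(a), so Lemma 2(c) applies. In all cases,
$$E[e^{-\Gamma}\mid R]\le e^{-\psi(M)},\qquad\psi(M)=\frac{M^2}{1024(A+M)}.$$
If $m\le4$, then $\Pr[M_0\ge2]\ge cm^2$, so $Ee^{-\Gamma}\le1-cm^2/A$. If $m>4$, let $x=\psi(m/2)$, which lies between $cm^2/A$ and $m/8$. Then
$$Ee^{-\Gamma}\le1-(1-e^{-m/8})(1-e^{-x}).$$
This is at most $1-cx$ for $x<2$, and at most $2e^{-x}\le e^{-x/2}$ for $x\ge2$. This proves (8).

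**Step 4: The drift of $Z=e^{-H/2}$.** Suppose first that $h+y\le\eta\Delta$ for a sufficiently small constant $\eta$. Then (6)–(8) and the Cauchy–Schwarz inequality give $EZ'\le e^{-c\rho\Delta}Z$.

Now let $h+y>\eta\Delta$. A generation that is not tight has $H'-H\ge M-4Y$. For small $\varepsilon$, its contribution to $EZ'$ is therefore at most
$$Z\,\big(Ee^{-M_0}\,Ee^{4Y}\big)^{1/2}\le Z\,e^{-c\rho u+C\rho(\varepsilon u+1)}\le e^{-c\rho\Delta}Z.$$
For tight generations we distinguish two cases.

- If $y\le10h$, then $h\ge\eta\Delta/11$ and $H'\ge h-Y-2$. By (6), the contribution is at most $e^{1-h/2+C\rho_0(h+1)}\le e^{-c\Delta}$ for small $\rho_0$.
- If $y>10h$, then $Z\ge e^{y/4}\ge e^{\eta\Delta/8}$, while $Z'\le e$. The contribution is at most $e^{-c\Delta}Z$.

Since $\rho\ge1/n$ and $\Delta\ge K\ln n$, all cases give
$$EZ'\le e^{-c\rho\Delta}Z+e^{-c\Delta}.$$
After the first tight generation we have $Z\le e$, and at least $1/\rho$ generations remain. On the event that the populations stay dense, the expected final value of $Z$ is thus at most $(e+J)e^{-c\Delta}$. Coverage requires $Z\ge1$, so Markov's inequality completes the proof. ∎

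It remains to exclude that the front is covered shortly after a population that is not dense. The argument depends on the ratio $u/k$.

### 5.2 Population Sizes Far Below $2(k+1)$

**Lemma 10.** *Let $\delta>0$ be constant and $u\ge\delta k$. From a population that is not dense, the front is covered within $J$ generations with probability $e^{-\Omega(k)}$.*

*Proof.* Here $J=O(1/\rho)$. For $\beta=\varepsilon\delta/8$, the set $S$ of holes in $[\beta k,(1-\beta)k]$ has size $\Omega(k)$.

From each optimal individual, grow a tree for $J$ generations without selection: every member stays, mutates once per generation, and adds its offspring if that is optimal. Start a further tree whenever a non-optimal parent in the real run has an optimal offspring. We couple the processes so that every optimal individual of the real run lies in a tree.

The size $\xi$ of a tree satisfies $Ee^{\theta\xi}\le2$ for some constant $\theta>0$. Indeed, for $\rho>1/2$ we have $\xi\le2^J=O(1)$. For $\rho\le1/2$, the size is dominated by a rate-one Yule process at time $2\rho J$, which is geometric with mean $e^{2\rho J}=O(1)$.

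A given initial tree avoids a given $b\in S$ with probability $\Omega(1)$. For $\rho\le1/2$, the tree is trivial with probability $(1-\rho)^J$. For $\rho>1/2$, each of its $O(1)$ mutations avoids $b$ with probability at least $\beta/2$.

Hence all initial trees avoid $b$ with probability at least $e^{-C\mu_b}$, where $\mu_b$ is the expected number of initial trees reaching $b$. Since $\sum_b\mu_b=O(k)$, Jensen's inequality shows that in expectation at least $4c_1k$ positions of $S$ are avoided, for a constant $c_1>0$.

Choose a constant $r$ with $E\exp(\theta\xi\mathbf 1_{\xi>r})\le1+\theta c_1/6$. Each of the following holds with probability $1-e^{-\Omega(k)}$.

- The initial trees of size at most $r$ avoid at least $3c_1k$ positions of $S$, by McDiarmid's inequality.
- The larger initial trees have total size at most $c_1k$, by the exponential Markov inequality.
- The further trees have total size at most $c_1k$. Each offspring starts one with probability at most $1/n$, so their total size has exponential moment at most $(1+1/n)^{NJ}=O(1)$ at $\theta$.

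If all three hold, some hole of $S$ is never covered. ∎

### 5.3 Population Sizes Close to $2(k+1)$

Here we show that the populations become dense and stay dense. We then show that, with inverse polynomial probability, $1^n$ is not found before this happens.

**Lemma 11.** *There is a constant $\delta_0>0$ such that the following holds for $u\le\delta_0k$. If $P_{t_0}$ covers positions $0$ and $k-1$, then each $P_t$ with $t\ge t_0+4n$ is dense with probability at least $1-e^{-cu}$.*

*Proof.* From $t_0$ on, all gaps other than $\{k\}$ have two covered outer neighbors. For $x\in[0,1]$, let $U_x$ be the product of $1+x(2^\ell-1)$ over the lengths $\ell$ of these gaps. This factor is supermultiplicative in $\ell$. So after the success of a designated parent, what remains of its gap contributes at most $1+x(2^\ell-1)/2$.

Any $\ell$ given inner doubles are all lost with probability at most $(D/B)^{2\ell}$, where $D/B\le\delta_0\le1/2$. Expanding the product over the new gaps, its expectation given $R$ is at most
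$$\prod_I\Big(1+x\big(2D^2/B^2\big)^{|I|}\Big)\le\exp\Big(x\cdot\frac B2\cdot\frac{4D^2}{B^2}\Big)\le e^{2x\delta_0D^*},$$
where $I$ ranges over the intervals of inner doubles. If Lemma 1(c) does not apply, there are no new gaps and the final bound is trivial.

Order the outcomes of each mutation as follows: not promising, promising but no success, success. Our bound on $U_x(R)$ is decreasing in these outcomes, and $D^*$ is increasing. Harris's inequality and (3) give
$$E\,U_x(P')\le U_{(1-\sigma/2)x}(P)\cdot e^{Cx\delta_0\rho u}.$$
We iterate backwards from $x=1$ at time $t$. The values of $x$ sum to at most $4/\rho$. At time $t_0$ we have $x\le e^{-k}$, so $U_x(P_{t_0})\le1+x2^k\le2$. Hence $E\,2^{h(P_t)}\le4e^{C\delta_0u}$. For small $\delta_0$, Markov's inequality proves the claim. ∎

**Lemma 12.** *With probability $\Omega(n^{-3})$, the run reaches a population that covers positions $0$ and $k-1$ but not $k$. From any such population, position $k$ stays uncovered for $5n$ generations with probability at least $n^{-C}$.*

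*Proof.* Consider the first population in which the best values of both objectives are at least $n-1$. With probability $1-o(1)$ it is not $P_0$, and then one of these values equals $n-1$. By symmetry, the best $f_1$ value equals $n-1$ with probability at least $1/2-o(1)$. The population then contains type $(0,k-1)$ or $(1,k)$.

In the next generation, let position $0$ be covered if it is not yet. If type $(0,k-1)$ is absent, also let an individual of type $(1,k)$ create type $(1,k-1)$. Unless $1^n$ is created, $F$ then contains one of the types $(1,k-1)$, $(0,k-2)$, $(0,k-1)$. By Lemma 1, this type survives with probability at least $1/4$. At most one further mutation covers $k-1$. These at most three mutations each have probability at least $1/n$, and all other offspring avoid $1^n$ with probability at least $(1-1/n)^{2N}=\Omega(1)$. This proves the first claim.

For the second claim, consider the process in which each generation is conditioned on not creating $1^n$, and write $E^*$ for its expectation. Let $\nu_t$ be the number of individuals of type $(0,k-1)$ or $(1,k)$, which are the Hamming neighbors of $1^n$. By Jensen's inequality, the desired probability satisfies
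$$E^*\prod_{t<5n}(1-1/n)^{\nu_t}\ge\exp\Big(-\frac2n\sum_{t<5n}E^*\nu_t\Big).\tag{9}$$

Let $\zeta$ be $\max\{r_{k-1}-2,0\}$ plus the number of individuals of type $(1,k)$, so that $\nu\le\zeta+2$. Let $v\ge1$ be the number of optimal individuals. Define
$$w(v)=1+\ln(2N/v),\qquad\Psi=\zeta\,w(v).$$

Mutation creates at most $2N/n\le6\rho$ neighbors of $1^n$ in expectation. Each optimal parent has an optimal offspring with probability at least $\rho/2$. Using $\ln(1+x)\ge x/2$ on $[0,1]$, we get
$$E^*\Psi(R)\le\Psi(P)-\rho\zeta/4+O(\rho\ln n).$$

Selection does not increase $\Psi$ in expectation. If $|F|\le N$, all optimal individuals survive. If $|F|>N$, type $(1,k)$ disappears because it is dominated, and a tight generation leaves $\zeta=0$. In the remaining case, the members of $F$ with zero crowding distance are sampled uniformly. Let $v_0$ optimal members have positive crowding distance and $z$ have zero crowding distance. If $z=0$, then $\Psi(P')=0$. Otherwise, given that $z'$ of the $z$ survive,
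$$E\Psi(P')\le\zeta(R)\,\frac{z'}z\,w(v_0+z')\le\Psi(R),$$
because $x\mapsto x\,w(v_0+x)$ is increasing.

Summing over $5n$ generations gives
$$\sum_tE^*\zeta_t\le\frac4\rho\cdot O(N\ln n+n\rho\ln n)=O(n\ln n).$$
With (9), the claim follows. ∎

**Theorem 13.** *There are constants $K,c,C>0$ such that, if $\Delta\ge K\ln n$, the NSGA-II of Section 2.2 satisfies $\Pr[T\ge e^{c\Delta}]\ge n^{-C}$. If also $u\ge\delta k$ for a constant $\delta>0$, then $\Pr[T\ge e^{c\Delta}]\ge1-e^{-c\Delta}$, with $K$ and $c$ depending on $\delta$.*

*Proof.* Let $u\ge\delta k$. With probability $1-e^{-\Omega(k)}$, all initial positions lie in $[3k/8,5k/8]$, so $P_0$ is not dense. If $P_t$ then covers the front, either the event of Lemma 9 ends at time $t$, or a population at most $J$ generations earlier is not dense. By Lemmas 9 and 10, each $P_t$ covers the front with probability at most $e^{-c\Delta}$. A union bound over $t$, with a smaller $c$, proves the second claim. It also proves the first claim for $u\ge\delta_0k$.

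Let $u<\delta_0k$. Condition on the first population $P_{t_0}$ as in Lemma 12. The front was not covered earlier, since position $k$ is never lost. As $J\le n$, Lemmas 9 and 11 show that each $P_t$ with $t\ge t_0+5n$ covers the front with probability at most $e^{-c\Delta}$. So the front stays uncovered for $e^{c\Delta/2}$ generations with conditional probability at least $n^{-C}-e^{-c\Delta/2}\ge n^{-C}/2$. ∎

### 5.4 Summary and Comment

We now combine the upper and lower bounds.

**Theorem 14.** *Let $1\le k\le n$ and $k+1\le N<2(k+1)$. Consider the NSGA-II with fair selection, one-bit mutation, and single sorting on $\mathrm{OneMaxMin}_k$. Then $E[T]\ge n^{-C}e^{c\Delta}$. If $\Delta\le n^{1/20}$, then*
$$\ln E[T]=\Theta(\ln n+\Delta).$$
*In particular, $E[T]$ is polynomial in $n$ if and only if $ku^2=O(n(s+\ln n)\ln n)$.*

*Proof.* The first bound follows from Theorem 13, and it is trivial for $\Delta<K\ln n$. Also $E[T]=\Omega(n)$, since each evaluated individual equals $1^n$ with conditional probability at most $1/n$.

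Let $\Delta\le n^{1/20}$. If $s\ge\sqrt Q$, then $\Delta^+\le2\Delta$ and Theorem 6 applies. Otherwise $s<u$, so $u>k/2$ and $k^3/n\le4Q\le16\Delta^2$. Then $k\le n^{0.37}$ and Theorem 8 applies.

Finally, $\Delta=\Theta(\min\{Q/s,\sqrt Q\})$. So $\Delta=O(\ln n)$ iff $Q=O((s+\ln n)\ln n)$. ∎

**Corollary 15.** *In the setting of Theorem 14, the following hold.*

(a) *For $N=k+1$, the expected runtime is polynomial iff $k=O((n\ln^2n)^{1/3})$. For such $k$ it is polynomial for all $N$ in the range.*

(b) *For $k=\omega((n\ln^2n)^{1/3})$ and $k=o(\sqrt{n\ln n})$, it is polynomial iff $s=\Omega(k^3/(n\ln n))$.*

(c) *For $k=\omega(\sqrt{n\ln n})$, it is polynomial iff $u=O(\sqrt{n\ln n})$.*

*Proof.* Part (a) is immediate. In (b), the quantity $k^3/(n\ln n)$ is both $\omega(\ln n)$ and $o(k)$, and $u=\Theta(k)$ unless $s\ge k/2$. In (c), we have $s+\ln n=O(k)$, and $s=\Theta(k)$ when $u=o(k)$. ∎

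## 6 Brief Discussion of Standard Bit-Wise Mutation

The guarantee in [Zhe24] also covers standard bit-wise mutation, which flips each bit independently with probability $1/n$. This operator copies its parent with probability at least $1/4$. It therefore duplicates singles at a constant rate, however small the degree of conflict is.

**Theorem 16.** *For every constant $\delta>0$ there are $c,k_0>0$ such that the following holds for $k_0\le k\le n$ and $k+1\le N\le(2-\delta)(k+1)$. The NSGA-II with fair selection, standard bit-wise mutation, and single sorting needs at least $e^{ck}$ evaluations on $\mathrm{OneMaxMin}_k$ with probability at least $1-e^{-ck}$.*

*Proof.* Lemmas 1 and 2 and the bounds (5) do not depend on the mutation operator. Take $\varepsilon=1/200$. In a dense population, $M$ now dominates $\mathrm{Bin}(\lceil u/2\rceil,1/4)$. So Steps 1 and 2 of Lemma 9 apply with $\rho$ replaced by $1/2$ and with $J=\lceil16N/u\rceil+1=O(1)$. They bound the probability of $J+1$ dense populations ending in coverage by $e^{-\Omega(k)}$.

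From a population that is not dense, grow for each individual the tree of all its descendants over $J$ generations without selection. These trees are independent and have size $2^J$. Each leaves a given hole uncovered with probability at least $4^{-2^J}$, since all its members may be copies of the root. As in Lemma 10, $\Omega(k)$ holes remain in expectation. By McDiarmid's inequality, some hole remains with probability $1-e^{-\Omega(k)}$.

The first paragraph of the proof of Theorem 13 now gives the claim. ∎

For $k=\lceil n^{1/3}\rceil$ and $N=k+1$, the expected runtime is thus $O(n^{4/3}\ln n)$ with one-bit mutation and $e^{\Omega(n^{1/3})}$ with standard bit-wise mutation.

## 7 Conclusion

For the NSGA-II with fair selection, one-bit mutation, and single sorting, we characterized the population sizes below $2(k+1)$ that give polynomial expected runtime on $\mathrm{OneMaxMin}_k$. The necessary ratio of population size to front size changes from $1+o(1)$ to $2-o(1)$ as the degree of conflict passes $\sqrt{n\ln n}$. No surplus at all is needed exactly up to conflict of order $(n\ln^2n)^{1/3}$.

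We did not treat other orders of equal individuals in the sortings or other parent selection schemes. For $u=o(k)$, our lower bound is proved with inverse polynomial probability, which suffices for the expectation. For $\Delta>n^{1/20}$, we have a matching upper bound only when $s\ge\sqrt Q$ and Theorem 6 applies. Removing these restrictions is left for future work.
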